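# Decentralized Caching for an Unknown Number of Users: A Memory Threshold Set by Popularity–Size Conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When files differ in popularity or size, the best cache placement depends on the number of active users. We ask how much extra memory makes up for not knowing this number. For $K$ users with i.i.d. requests and long files, we compare a single placement of size $\beta M$ with the best placements of size $M$ tuned to each number of active users. The *price* is the largest ratio of their average rates. Its worst case over libraries and cache sizes is governed by the *width* $w$, the largest number of files among which a more popular file is always strictly smaller. For fixed $w$ and $\beta\ge1$, the worst-case price is $\Theta(K^{1/(2\lfloor\beta\rfloor)})$ if $\beta<w$, remains polynomial at $\beta=w$, and drops to $\Theta(\ln K/\ln\ln K)$ if $\beta>w$. A bounded worst-case price is possible exactly when $\beta=\Omega(\ln K)$. For equally popular files and $\beta=1$, the worst-case price is $\Theta(K^{1/5})$. For equal sizes, Zipf popularity and fixed $\beta>1$, it is bounded exactly when the Zipf parameter is at most one. The lower bounds allow coded and centralized placement. Above the threshold, an explicit decentralized placement attains the optimal order.

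## I. Introduction

Coded caching reduces the load on a shared link by using cached content as side information for multicast messages [2]. In its decentralized form [3], users fill their caches independently, so the placement can be carried out before anyone knows who will be active. For files of equal popularity and size, one decentralized placement is optimal in its class for every number of active users [4].

Deng and Dong [1] studied the decentralized modified coded caching scheme (D-MCCS) when both popularity and size are nonuniform. Their placements do not depend on the active user set. They are, however, optimized for given activity probabilities, and therefore for a given level of demand. The same work observes that popularity-first and size-first placement pull in different directions when popular files are small.

Suppose now that the level of demand is unknown as well. A designer would naturally compensate by installing larger caches. How much larger must they be? We show that the answer is determined by the extent of the disagreement between popularity and size.

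### A. Contributions

Two files *conflict* if one is strictly more popular and strictly smaller than the other. The *width* of a library is the largest number of pairwise conflicting files. Our main result is that, for libraries of width at most $w$, the worst-case price is polynomial in $K$ if and only if the memory factor satisfies $\beta\le w$. We determine its order for every $\beta\ne w$.

Above the threshold, we give a placement with one caching fraction per file, as in [1], that uses no activity probabilities. We also treat nonuniform popularity only, nonuniform size only, and Zipf popularity. Table I summarizes the results.

**Table I. Order of the worst-case price as $K\to\infty$.**

| Libraries | $\beta=1$ | Fixed $\beta>1$ |
|---|---|---|
| Width at most $w$ | $K^{1/2}$ | $K^{1/(2\lfloor\beta\rfloor)}$ if $\beta<w$; $\ln K/\ln\ln K$ if $\beta>w$ |
| Equal sizes | $K^{1/2}$ | $\ln K/\ln\ln K$ |
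| Equal popularities | $K^{1/5}$ | $\ln K/\ln\ln K$ |
| Equal sizes, Zipf parameter $\theta$ | not treated | $1$ if $\theta\le1$; $(\ln K)^{1-1/\theta}$ if $\theta>1$ |

### B. Organization and Notations

Section II reviews related works, and Section III defines the model and the price. Section IV constructs the placements. Section V gives the lower bound and characterizes the tradeoff, and Section VI concludes. Longer proofs are in the appendices.

We write $Z_{\mathcal S}=(Z_k)_{k\in\mathcal S}$ and assume $K\ge2$. Implied constants may depend on parameters declared fixed, but never on $K$, $M$ or the library.

## II. Related Works

### A. Uniform Files

For uniform files, not knowing the number of users costs little. Uniform random placement with the D-MCCS is optimal among decentralized schemes [4] and within a factor $2.00884$ of all schemes [5], for every number of users. In the hotplug model [6], the number of active users is known but their identities are not. Tuninetti [7] recently showed that one uncoded placement minimizes the peak rate, among uncoded placements, for every such number. Random activity with known statistics is studied in [8], [9].

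### B. Nonuniform Files

The popularity grouping of [10] can be used without knowing the number of users, but its guarantee degrades with the number of groups. The order-optimal schemes of [11], [12] use a popularity cutoff that depends on the number of users. Nonuniform sizes are treated in [13], [14] for a known number of users. The closest works are [1] and [15], which allow both nonuniformities and optimize the placement numerically. None of these works determines the loss that a single placement must incur across all numbers of users, or how extra memory reduces it.

### C. Lower Bounds

The bound in [1] applies to decentralized placement. To cover coded placement, we use the successive decoding inequality of [5]. We combine cut sets of different sizes through a subset entropy inequality, an idea used in [16], [17]. Square-root memory allocation also appears in [16], and grouping content by size appears in [13], [14]. The main new step is to show that the files which must be cached in full, for different numbers of users, form at most $w$ nested families.

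## III. System Model

A server is connected to $K$ users by an error-free shared link. It holds independent, uniformly distributed files $W_1,\dots,W_N$. File $n$ has popularity $p_n>0$ and $\lfloor \ell F_n\rfloor$ bits, where $F_n>0$. All sizes and rates are divided by $\ell$, and $\ell\to\infty$.

A *placement* $\phi$ of memory $M$ gives each user $k$ a cache $Z_k$ of at most $(M+o(1))\ell$ bits. The cache may be any function of the files and of public randomness. A placement is *decentralized* if each file is cut into finitely many segments, and each user caches each bit independently with a probability (the *fraction*) that depends only on its segment. Cache overflow then has vanishing probability and does not affect the rates.

In the delivery phase, $A$ users are active and request files independently according to $(p_n)$. The active set and the requests are public. The server sends a prefix-free message from which every active user, using its cache, recovers its file without error.

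Let $R(\phi,A)$ be the least average rate, maximized over active sets of size $A$, in the upper limit as $\ell\to\infty$. Let $R^*(A,M)$ be its infimum over placements of memory $M$. We assume $0<M<\sum_nF_n$, so that $R^*(A,M)>0$.

**Definition 1.** For $\beta\ge1$, the *price* is
$$
\rho=\inf_{\phi\text{ of memory }\beta M}\ \max_{1\le A\le K}\frac{R(\phi,A)}{R^*(A,M)} .
$$
We denote by $\Gamma_w(K,\beta)$ its supremum over all $M$ and all libraries of width at most $w$.

A library with one file of size $F\gg\beta M$ shows that $\Gamma_w\ge1$, since then $R(\phi,A)\ge F-\beta M$ and $R^*(A,M)\le F$.

**Remark 1.** All results below remain true if both infima are restricted to decentralized placements. The price is then exactly the worst-case loss from not knowing the activity probabilities of [1]. A guarantee for every $A$ averages to the same guarantee for any activity distribution, and probabilities in $\{0,1\}$ produce every $A$.

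File $n$ is requested with probability $u_n(A)=1-(1-p_n)^A$. For integer $L$, we have
$$
\tfrac12\min\{1,Ap_n\}\le u_n(A)\le Ap_n,\qquad u_n(A)\le L\,u_n(B)\ \text{ if }A\le LB. \tag{1}
$$
We may split the active users into groups of at most $B$ and pad each group with dummy requests. Hence, for all $A,B\le K$,
$$
R(\phi,A)\le\lceil A/B\rceil\,R(\phi,B). \tag{2}
$$
The same inequality holds for $R^*$, which is therefore nondecreasing in $A$.

## IV. Cache Placement for an Unknown Number of Users

### A. Content Delivery

A *block* consists of one segment of a common length $f$ from each file in a set $\mathcal G$. We apply the D-MCCS to each block separately.

**Lemma 1.** If every segment of a block is cached with fraction at least $q$, its requested segments can be delivered at average rate at most
$$
f(1-q)\min\Big\{\sum_{n\in\mathcal G}u_n(A),\ \frac1q\Big\}.
$$

*Proof.* Using public randomness, the users disregard cached bits so that every fraction equals $q$. If $t$ distinct files of $\mathcal G$ are requested, the D-MCCS has rate $f\sum_{i=1}^t(1-q)^i$ [4]. This is at most $f(1-q)\min\{t,1/q\}$. Take expectations. ∎

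We call the case $q=0$ *uncoded delivery*.

### B. Superposition of Tuned Placements

**Proposition 1.** For every library, $\rho\le\lceil K^{1/(2\lfloor\beta\rfloor)}\rceil$.

*Proof.* Let $t=\lfloor\beta\rfloor$, $d=K^{1/(2t)}$, and $B_j=\lceil d^{2j-1}\rceil$ for $1\le j\le t$. Store $t$ placements of memory $M$, where the $j$th is arbitrarily close to optimal for $B_j$ users. For decentralized placements, take the pointwise maximum of the fractions.

Every $A$ lies in some interval $[d^{2j-2},d^{2j}]$. Applying (2) twice bounds the ratio for the $j$th placement by $\lceil A/B_j\rceil\lceil B_j/A\rceil$. One of these factors is $1$, and the other is at most $\lceil d\rceil$. ∎

### C. Chain-Based Placement

A *chain* is a list of files that is nonincreasing in both popularity and size. By Dilworth's theorem [18], a library of width at most $w$ can be partitioned into at most $w$ chains. We treat each chain separately and number its files $1,2,\dots$ in order.

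Fix $\delta>0$. A chain of total size at most $(1+\delta)M$ is cached in full. For any other chain and any $B\le K$, define
$$
z_n(B)=\min\Big\{1,\ \frac{u_n(B)}{\lambda_B},\ \frac1{\sqrt{\lambda_B n}}\Big\},\qquad\text{with }\lambda_B>0\text{ such that }\sum_nF_nz_n(B)=(1+\delta)M. \tag{3}
$$
The sum decreases continuously from the size of the chain to $0$ as $\lambda_B$ grows, so $\lambda_B$ exists and can be found by bisection. Note that $z_n(B)$ is nonincreasing in $n$. Put
$$
G(B)=\lambda_B\sum_nF_nz_n(B)=(1+\delta)\lambda_BM .
$$

**Algorithm 1** (placement for one chain, with parameters $\delta,\eta>0$ and an integer $L\ge2$).

1. Set $J=\lceil\ln K/\ln L\rceil$, and compute $z_n(L^j)$ for $0\le j<J$.
2. If $z_n(L^j)=1$ for some $j$, cache file $n$ in full.
3. Cache every other file $n$ with fraction $\min\{1,\eta\max_jz_n(L^j)\}$.

**Proposition 2.** Algorithm 1 uses memory at most $(1+\delta)(1+\eta J)M$. If $L^j\le A\le L^{j+1}$ with $0\le j<J$, the requests for files in the chain can be served at average rate at most $\max\{L,1/\eta\}\,G(L^j)$.

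*Proof.* See Appendix A.

**Remark 2.** Scaling a small caching fraction by $\eta$ raises the rate by a factor of at most about $1/\eta$. No such bound holds for a fully cached file, whose rate is zero. Step 2 therefore keeps all such files. This is affordable because, within a chain, they form nested sets.

## V. Memory-Rate Tradeoff for an Unknown Number of Users

### A. Lower Bound for Arbitrary Placement

The following lemma assigns to each file a share of the memory, even under coded placement. The shares do not depend on $A$, which lets us compare one placement across different numbers of users.

**Lemma 2.** Let $\phi$ have memory $M$. Number any subset of the files $1,\dots,N'$, and choose integers $1\le s_1\le\dots\le s_{N'}\le K$. There exist $m_n\in[0,F_n/s_n]$ with $\sum_nm_n\le M$ such that
$$
R(\phi,A)\ge\frac12\sum_ny_n(F_n-s_nm_n) \tag{4}
$$
for every $A\le K$ and all weights satisfying $0\le y_n\le u_n(A)$ and $\sum_{i\le n}y_i\le s_n/2$ for every $n$.

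**Corollary 1.** For any numbered subset of the files and any $\lambda>0$,
$$
\sum_nF_n\min\big\{u_n(A),\ \lambda,\ \sqrt{\lambda/n}\big\}-\lambda M\le16R^*(A,M). \tag{5}
$$
In particular,
$$
G(B)\le16(1+1/\delta)R^*(B,M). \tag{6}
$$

*Proof.* See Appendix B for both statements.

### B. Tradeoff Characterization

Define $\psi(\xi)=1+\xi/\ln(2+\xi)$.

**Theorem 1.** Fix an integer $w\ge1$.

(a) For fixed $1\le\beta<w$, we have $\Gamma_w(K,\beta)=\Theta\big(K^{1/(2\lfloor\beta\rfloor)}\big)$.

(b) For $\beta=w$, we have $\Gamma_w(K,w)=\Omega\big(K^{1/(5w-3)}\big)$ and $\Gamma_w(K,w)=O\big(K^{1/(2w)}\big)$.

(c) Fix $\varepsilon>0$. Uniformly over $K\ge2$ and $\beta\ge w+\varepsilon$,
$$
\Gamma_w(K,\beta)=\Theta\Big(\psi\Big(\frac{\ln K}{\beta}\Big)\Big).
$$
For fixed $\beta>w$, this is $\Theta(\ln K/\ln\ln K)$. Algorithm 1 attains the upper bound. The lower bound holds for all $\beta\ge1$, even for equal sizes, and also for equal popularities.

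*Proof.* See Appendix C.

Below the threshold, only whole multiples of $M$ improve the exponent. Above it, a further constant factor of memory changes the price by only a constant factor. Combining Theorem 1 with Proposition 1 gives the following.

**Corollary 2.** With no restriction on the width, the worst-case price is $\Theta(K^{1/(2\lfloor\beta\rfloor)})$ for every fixed $\beta\ge1$. The price is at most $2$ when $\beta\ge\lceil\frac12\log_2K\rceil$. Conversely, a bounded worst-case price requires $\beta=\Omega(\ln K)$, even at width one.

### C. Special Scenarios

A library with only one kind of nonuniformity has width one. The two kinds have the same order of price above the threshold, but differ at the threshold itself.

**Theorem 2.** For $\beta=1$, the worst-case price is $\Theta(K^{1/5})$ over libraries with equal popularities and $\Theta(K^{1/2})$ over libraries with equal sizes. For fixed $\beta>1$, it is $\Theta(\ln K/\ln\ln K)$ in both cases.

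*Proof.* See Appendix D.

An unbounded price also occurs under the standard popularity model.

**Theorem 3.** Fix $\beta>1$ and $\theta\ge0$. Consider files of equal size with $p_n\propto n^{-\theta}$. The supremum of the price over $N$ and $M$ is $\Theta(1)$ if $\theta\le1$, and $\Theta\big((\ln K)^{1-1/\theta}\big)$ if $\theta>1$.

*Proof.* See Appendix E.

The two Zipf parameters used in the simulations of [1], $0.56$ and $1.2$, lie on opposite sides of this transition.

## VI. Conclusion and Discussion

We determined how extra memory compensates for an unknown number of active users. For libraries of width at most $w$, enlarging the caches by a factor of at most $w$ leaves a polynomial worst-case price. Any larger constant factor reduces it to order $\ln K/\ln\ln K$. A decentralized placement attains this order, and coded or centralized placement cannot improve it.

The exponent at $\beta=w\ge2$ remains open, since the bounds in Theorem 1(b) agree only for $w=1$. We have not optimized the constants. It would also be interesting to find the analogue of the width when users have different popularity distributions.

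## Appendix A: Proof of Proposition 2

For each $j$, the files with $z_n(L^j)=1$ form an initial segment of the chain. By (3), its size is at most $(1+\delta)M$. Initial segments are nested, so Step 2 uses at most $(1+\delta)M$. Step 3 uses at most $\eta\sum_j\sum_nF_nz_n(L^j)=\eta J(1+\delta)M$.

For delivery, write $B=L^j$, $z_n=z_n(B)$ and $\lambda=\lambda_B$. Cut the chain into layers. Layer $i$ consists of positions $(F_{i+1},F_i]$ of files $1,\dots,i$, where the size after the last file is taken to be $0$.

In layer $i$, let $t$ be the largest $n\le i$ with $z_n=(\lambda n)^{-1/2}$, or $t=0$ if there is none. If $t\ge1$, files $1,\dots,t$ are cached with fraction at least $\min\{1,\eta z_t\}$. By Lemma 1, their rate per unit length is at most
$$
\frac1{\eta z_t}=\frac{\lambda tz_t}{\eta}\le\frac\lambda\eta\sum_{n\le t}z_n .
$$
For $t<n\le i$, either $z_n=1$ and file $n$ needs no transmission, or $u_n(B)=\lambda z_n$. In the latter case, uncoded delivery costs $u_n(A)\le L\lambda z_n$ per unit length, by (1).

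Layer $i$ thus costs at most $(F_i-F_{i+1})\max\{L,1/\eta\}\,\lambda\sum_{n\le i}z_n$. Summing over $i$ gives the claim. ∎

## Appendix B: Proofs of Lemma 2 and Corollary 1

Entropies are conditioned on the public randomness and divided by $\ell$. We omit $o(1)$ terms and pass to a subsequence of $\ell$ along which the numbers $m_n$ converge.

*1) Memory shares.* For a uniformly random set $\mathcal S$ of $s$ users, define
$$
h_n(s)=\tfrac1s\,\mathbb E\,H(Z_{\mathcal S}\mid W_1,\dots,W_n),\qquad e_n(s)=\mathbb E\,H(W_n\mid Z_{\mathcal S},W_1,\dots,W_{n-1}).
$$
Han's inequality [19] states that $h_n(s)$ is nonincreasing in $s$. The same is true of $e_n(s)$, since conditioning reduces entropy.

Set $m_n=h_{n-1}(s_n)-h_n(s_n)$. Both $s_nm_n$ and $F_n-e_n(s_n)$ equal the average of $I(W_n;Z_{\mathcal S}\mid W_1,\dots,W_{n-1})$ over $|\mathcal S|=s_n$. Hence $e_n(s_n)=F_n-s_nm_n$ and $0\le s_nm_n\le F_n$. Since $h_n(s_{n+1})\le h_n(s_n)$, telescoping gives $\sum_nm_n\le h_0(s_1)\le M$.

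*2) Selecting requests.* Draw i.i.d. requests for $A$ positions. Independently mark each requested file $n\le N'$ with probability $y_n/u_n(A)$, so that it is marked with overall probability $y_n$. *Keep* a marked file $n$ if fewer than $s_n$ files of smaller index are marked.

For $i\ne n$, we have $(1-p_i-p_n)^A\le(1-p_i)^A(1-p_n)^A$, so the events that $i$ and $n$ are requested are negatively correlated. Given that $n$ is marked, the expected number of earlier marked files is therefore at most $\sum_{i<n}y_i\le s_n/2$. By Markov's inequality, $n$ is kept with probability at least $y_n/2$.

Let $n_1<\dots<n_t$ be the kept files. Then $j\le s_{n_j}$ for each $j$. Independently fill the $A$ positions with a uniformly random tuple of distinct users, and let $k_j$ be the user in the first position requesting $n_j$.

*3) Successive decoding.* Fix all these choices, and let $X$ be the message. Put $T_j=(Z_{k_i},W_{n_i})_{i\le j}$. Since user $k_j$ decodes,
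$$
H(X\mid T_{j-1})\ge H(X\mid T_{j-1},Z_{k_j})=H(W_{n_j}\mid T_{j-1},Z_{k_j})+H(X\mid T_j).
$$
Summing over $j$ and conditioning on more files gives
$$
H(X)\ge\sum_jH(W_{n_j}\mid Z_{k_1},\dots,Z_{k_j},W_1,\dots,W_{n_j-1}).
$$
Averaged over the tuple of users, the $j$th term is $e_{n_j}(j)\ge e_{n_j}(s_{n_j})$. Averaging over requests and marks proves (4).

*4) Corollary 1.* Let $g_n$ be the minimum in (5). Take $y_n=g_n/8$ and $s_n=\min\{K,\max\{1,\lfloor\sqrt{\lambda n}\rfloor\}\}$. Then $s_ng_n\le\lambda$, and
$$
\sum_{i\le n}y_i\le\tfrac18\min\{K,2\sqrt{\lambda n}\}\le s_n/2 .
$$
So (4) gives (5). With $A=B$ and $\lambda=\lambda_B$, the left side of (5) is $\delta G(B)/(1+\delta)$, which gives (6). ∎

## Appendix C: Proof of Theorem 1

### 1) Upper bounds

Proposition 1 covers (a) and (b). For (c), let $\xi=(\ln K)/\beta$, and apply Algorithm 1 to each chain with
$$
\delta=\frac{\varepsilon}{2w},\qquad L=\lceil\psi(\xi)\rceil,\qquad \eta=\frac1J\Big(\frac{\beta}{w+\varepsilon/2}-1\Big).
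$$
The total memory is at most $w(1+\delta)(1+\eta J)M=\beta M$. Since $\beta\ge w+\varepsilon$ and $\ln L=\Omega(\ln(2+\xi))$,
$$
1/\eta=O(J/\beta)=O(1+\xi/\ln L)=O(\psi(\xi)).
$$
Proposition 2, (6) and the monotonicity of $R^*$ now give $\rho\le16w(1+1/\delta)\max\{L,1/\eta\}=O(\psi(\xi))$.

### 2) A bound for libraries made of classes

In the constructions below, class $j$ has $n_j$ equally popular files of size $f_j$, and its total popularity is $P_j$. Files of equal size do not conflict, so the width is at most the number of distinct sizes.

Suppose there are $c$ classes, and $A_j\le K$ satisfies $A_jP_j\ge1/2$ for each $j$. Suppose also that the memory of $\phi$ falls short of the library size by $\sigma>0$. Apply Lemma 2 with every $s_n=1$. Some class $j$ has $\sum(F_n-m_n)\ge\sigma/c$. By (1), we may take $y_n=1/(4n_j)$ on this class and $0$ elsewhere. Hence
$$
R(\phi,A_j)\ge\frac{\sigma}{8c\,n_j}\quad\text{for some }j. \tag{7}
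$$

In the next two constructions, $P_j$ is proportional to $1/A_j$ and $1\le\sum_j1/A_j\le2$. Thus $1/2\le A_jP_j\le1$. We may assume $D\ge2$ in both, since $\Gamma_w\ge1$ covers bounded $K$.

### 3) Lower bound in (a)

Let $t=\lfloor\beta\rfloor\le w-1$ and $D=\lfloor K^{1/(2t)}\rfloor$. For $0\le j\le t$, set
$$
n_j=D^{t-j},\qquad f_j=1/n_j,\qquad A_j=D^{2j}.
$$
Let $M=1+\gamma$, where the constant $\gamma\in(0,1)$ is chosen so that $\sigma=t+1-\beta M>0$. By (7), every placement of memory $\beta M$ has $R(\phi,A_j)=\Omega(f_j)$ for some $j$.

If $A_j$ is known, cache class $j$ in full and each earlier class with fraction $\gamma/t$. Deliver later classes uncoded. Lemma 1 gives
$$
R^*(A_j,M)\le\frac t\gamma\sum_{i<j}f_i+\sum_{i>j}\frac{A_j}{A_i}f_i\le2\Big(\frac t\gamma+1\Big)\frac{f_j}D .
$$
The price is therefore $\Omega(D)$.

### 4) Lower bound in (b)

Let $D=\lfloor K^{1/(5w-3)}\rfloor$. For $0\le j<w$, set $n_j=D^{3(w-j)}$, $f_j=1/n_j$ and $A_j=D^{5j}$. Add a class $w$ with
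$$
n_w=D^2,\qquad f_w=f_{w-1}=D^{-3},\qquad A_w=D^{5w-3}.
$$
There are $w$ distinct sizes, and the library has size $w+1/D$. Take $M=1+1/(2wD)$, so that $\sigma=1/(2D)$ for memory $wM$. By (7), either $R(\phi,A_j)=\Omega(f_j/D)$ for some $j<w$, or $R(\phi,A_w)=\Omega(f_w)$.

For $j<w$, cache class $j$ in full and the earlier classes with fraction $1/(2w^2D)$. Then
$$
R^*(A_j,M)\le2w^2D\sum_{i<j}f_i+\sum_{i>j}\frac{A_j}{A_i}f_i=O(f_j/D^2).
$$
For $j=w$, cache classes $w-1$ and $w$ as one block with fraction $D/(D+1)$. This uses memory $1$ and has rate at most $f_w/D$. Cache the remaining classes with fraction $1/(2w^2D)$, at rate $O(f_w/D^2)$. In either case, the ratio is $\Omega(D)$.

### 5) Lower bound in (c)

Let $D$ be the largest integer with $13D\ln D\le\xi=(\ln K)/\beta$. If $D<4$, then $\xi$ is bounded and the one-file library suffices. Otherwise $D=\Theta(\psi(\xi))$. Put $J=\lceil2\beta D\rceil$, so that $D^{4J+1}\le K$.

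Take $M=KD^{2J}$ and classes $1\le j\le J$ with $P_j\propto D^{-3j}$ and $n_j=v_jM/f_j$, using either of the following choices:

- $f_j=1$ and $v_j=D^j$, which gives equal sizes.
- $f_j=D^{2j}$ and $v_j=D^{J-j}$, which gives equal popularities.

In both cases, $n_j$ is an integer and $n_j\ge K$. From one class to the next, $v_jf_j$ grows by a factor $D$, and $P_jf_j$ falls by a factor of at least $D$. Set
$$
S_j=Dv_j,\qquad A_j=\lceil S_j/P_j\rceil\le D^{4J+1}\le K .
$$

Let $\phi$ have memory $\beta M$. Apply Lemma 2 with $s_n=S_j$ on class $j$, ordering the classes by $S_j$. Some class $j$ has $\sum m_n\le\beta M/J\le M/(2D)$. By (1), we may take $y_n=S_j/(2n_j)$ on that class and $0$ elsewhere. Then
$$
R(\phi,A_j)\ge\frac{S_j}{4n_j}\Big(v_jM-\frac{S_jM}{2D}\Big)=\frac{Dv_jf_j}{8}.
$$

If $A_j$ is known, cache each class $i\le j$ with fraction $2^{i-j-1}/v_i$. This uses memory at most $M$. Since $A_j\le2S_j/P_j$ and $D\ge4$,
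$$
R^*(A_j,M)\le\sum_{i\le j}2^{j-i+1}v_if_i+A_j\sum_{i>j}P_if_i\le4v_jf_j+\frac{2D}{D-1}v_jf_j\le7v_jf_j .
$$
The price is at least $D/56$. ∎

## Appendix D: Proof of Theorem 2

The claims for $\beta>1$ follow from Theorem 1(c). The claim for equal sizes and $\beta=1$ follows from Theorem 1(b), whose construction has equal sizes when $w=1$. It remains to treat equal popularities with $\beta=1$.

### 1) Lower bound

Take one file of size $K$ and $K$ files of size $1$. Let $s=\lceil K^{2/5}\rceil$ and $M=K+K/(4s)$.

Caching the large file in full and the small files with fraction $1/(4s)$ gives $R^*(K,M)\le4s$. Caching the small files with fraction $s^{-1/2}$ and the large file with fraction $1-s^{-1/2}$ gives $R^*(s,M)\le2\sqrt s$.

Apply Lemma 2 with $s_1=1$ for the large file and $s_n=s$ for the others.

- If $m_1\le K-K/(4s)$, take $y_1=1/4$ and all other weights zero. Then $R(\phi,K)\ge K/(32s)$.
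- Otherwise $\sum_{n>1}m_n\le K/(2s)$. Take $y_1=0$ and $y_n=s/(4K)$ for $n>1$. Then $R(\phi,s)\ge s/16$.

Thus $\rho\ge\min\{K/(128s^2),\sqrt s/32\}=\Omega(K^{1/5})$.

### 2) Upper bound

Order the files by decreasing size and use the layers of Appendix A. Put $x_i=i/N$ and $\langle f\rangle=\sum_i(F_i-F_{i+1})f_i$. Let
$$
m=M/N,\qquad a=Nu_1(A)\in[1,K],\qquad \Psi=16R^*(A,M),\qquad T=K^{1/5}.
$$
Caching layer $i$ with fraction $q_i$ uses memory $N\langle xq\rangle$. By Lemma 1, the rate is at most
$$
C(q)=\big\langle(1-q)\min\{ax,1/q\}\big\rangle .
$$
We construct a placement of memory at most $M$, independent of $A$, with rate $O(T\Psi)$.

*Step 1: A bound on $\Psi$.* Define $q^\lambda=\min\{1,(\lambda x)^{-1/2}\}$. Choose $\Lambda>1$ with $\langle xq^\Lambda\rangle=m$, and write $q^*=q^\Lambda$.

Apply (5) with $\lambda/N$ in place of $\lambda$. The minimum in (5) is nonincreasing in $n$, so for $\lambda\le a$ we obtain $\Psi\ge\lambda\langle x(q^\lambda-q^*)\rangle$. If also $\lambda\le\Lambda/4$, then $q^\lambda\ge\min\{1,2q^*\}$, and hence $q^\lambda-q^*\ge(1-q^*)q^\lambda/2$. Therefore
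$$
\Psi\ge\tfrac12\big\langle(1-q^*)\min\{\lambda x,\sqrt{\lambda x}\}\big\rangle\qquad\text{for }0<\lambda\le\min\{a,\Lambda/4\}. \tag{8}
$$

*Step 2: Raising small fractions.* Let $q'=\max\{q^*,1/(2T^2)\}$. We claim that $C(q')\le8T\Psi$.

If $a\ge\Lambda/4$, use (8) with $\lambda=\Lambda/4$. Wherever $q^*<1$, the minimum in (8) is at least $1/(4q^*)$, so $C(q')\le8\Psi$. If $a<\Lambda/4$, use (8) with $\lambda=a$, together with
$$
\min\{ax,2T^2\}\le\sqrt2\,T\min\{ax,\sqrt{ax}\}.
$$
This proves the claim.

If $\Lambda\le4T^4$, then $q'=q^*$ and we are done. Assume $\Lambda>4T^4$, and let $\kappa=\langle x(q'-q^*)\rangle$ be the excess memory. With $\Delta=\langle x(1-q^*)\rangle$, we have $\kappa\le\Delta/T^2$, because $q'>q^*$ only where $q^*<1/2$.

Taking $\lambda=\min\{a,T^4\}\ge1$ in (8) gives $\Psi\ge\sqrt\lambda\,\Delta/2$. Since $a\le T^5$, we have $a/\sqrt\lambda\le T^3$. It follows that
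$$
a\kappa\le2T\Psi. \tag{9}
$$

*Step 3: Removing the excess when $\kappa\le m$.* Let $\gamma=\kappa/(m+\kappa)\le1/2$. On layers with $q'\le1/2$, replace $q'$ by $(1-\gamma)q'$. This multiplies their terms in $C$ by at most $4$. On every other layer, leave a portion $\gamma$ of its length uncached. This adds at most $2a\gamma\langle xq'\rangle=2a\kappa$ to the rate.

The memory is now exactly $M$. By (9), the rate is at most $4C(q')+2a\kappa\le36T\Psi$.

*Step 4: The case $\kappa>m$.* By (9), uncoded delivery of any files of total size at most $2M$ costs at most $2am\le4T\Psi$. If the whole library is that small, we are done.

Otherwise, take $\delta=1$, $L=2$ and $\eta=1/(2J)$ in Algorithm 1, but cache every file with fraction $\eta\max_jz_n(2^j)$, omitting the full caching. This uses memory at most $M$. Deliver as in Appendix A, and send the files with $z_n=1$ uncoded. Their total size is at most $2M$. By (6), the rate is at most $4J\Psi+4T\Psi=O(T\Psi)$. ∎

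## Appendix E: Proof of Theorem 3

Normalize the file size to $1$.

### 1) Upper bound

Put $\delta=(\beta-1)/3$ and $M'=(1+\delta)M$. We may assume $N>M'$, since otherwise the library can be cached in full. Cache the files $n\le M'$ in full. Cache every other file with fraction
$$
\min\Big\{1,\ \frac{\delta M}{2\sqrt{nN}}+\frac{\delta M}{(1+\ln K)\,n}\,\mathbf 1\{n\le KM'\}\Big\}. \tag{10}
$$
Each of the two terms sums to at most $\delta M$ over $n>M'$, so the memory is at most $\beta M$.

Fix $A$, and take $\lambda$, $z_n$ and $G$ from (3) with $B=A$. Write $g_n=\lambda z_n$, so that $G=\sum_ng_n=\lambda M'\le K$. By (6), it suffices to compare the rate with $G$.

Let $t$ be the largest $n$ with $g_n=\sqrt{\lambda/n}$. If there is none, each file either has $z_n=1$ and is fully cached, or has $u_n=g_n$. Uncoded delivery then costs at most $G$.

Otherwise, $g_n=u_n$ for all $n>t$. Also $\sqrt{\lambda t}=tg_t\le G$, so
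$$
t\le G^2/\lambda=M'G\le KM'.
$$
If $t=N$, delivering the library as one block costs at most $2N/(\delta M)=O(G)$. Assume $t<N$, and put $b=(t+1)u_{t+1}\le G$. For some $t'\le t$, we deliver files $1,\dots,t'$ as one block and the rest uncoded. The files after $t$ cost at most $G$. Concavity of $p\mapsto1-(1-p)^A$ gives
$$
u_n\le u_{t+1}\Big(\frac{t+1}n\Big)^\theta\quad\text{for }n\le t,
$$
and the reverse inequality for $n>t$.

*Case $\theta\le1$.* Here $u_n\le b/n$ for $n\le t$, and $u_n\ge b/n$ for $n>t$. Take $t'=\lfloor t^2/N\rfloor$. By the first term of (10), the block costs at most $2t/(\delta M)=O(G)$. The intermediate files cost
$$
\sum_{t'<n\le t}u_n\le b\Big(1+\ln\frac Nt\Big)\le b\Big(2+\sum_{t<n\le N}\frac1n\Big)\le3G .
$$

*Case $\theta>1$.* Let $x=(1+\ln K)^{1/\theta}$ and $t'=\lfloor t/x\rfloor$. By the second term of (10), the block costs at most $x^\theta t'/(\delta M)=O(x^{\theta-1}G)$. The intermediate files cost at most
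$$
\frac{\theta}{\theta-1}\,b\,\Big(\frac{t+1}{t'+1}\Big)^{\theta-1}=O(x^{\theta-1}G).
$$

### 2) Lower bound

For $\theta\le1$, and for bounded $K$, the one-file library suffices. Let $\theta>1$. For an integer $D\ge1$, take $J=\lceil2\beta D\rceil$, $M=D$ and $N=2^{J+1}D$.

For $1\le j\le J$, let class $j$ consist of the files in $(n_j,2n_j]$, where $n_j=2^jD$. Set $A_j=\lceil1/p_{2n_j}\rceil$, so that $n_j\le A_j=O(n_j^\theta)$. We can choose $D=\Theta(\ln K)$ with $A_J\le K$.

Apply Lemma 2 to a placement of memory $\beta M$, with $s_n=n_j$ on class $j$. Some class $j$ has $\sum m_n\le\beta D/J\le1/2$. Taking $y_n=1/2$ on it and $0$ elsewhere gives $R(\phi,A_j)\ge n_j/8$.

If $A_j$ is known, let $k=\lceil n_jD^{1/\theta}\rceil$, and cache the first $\min\{k,N\}$ files with fraction $D/k$. Then
$$
R^*(A_j,M)\le\frac kD+A_j\sum_{n>k}p_n=O\Big(\frac kD+n_j^\theta k^{1-\theta}\Big)=O\big(n_jD^{1/\theta-1}\big).
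$$
The price is $\Omega(D^{1-1/\theta})$. ∎
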